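\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\Retr}{\mathrm{Retr}}
\newcommand{\hO}{\widehat{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sparse Spectral Clustering Attains the Worst-Case Complexity\\ of the Inexact Manifold Proximal Linear Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The inexact manifold proximal linear (IManPL) algorithm solves general composite problems to $\epsilon$-stationarity in $O(\epsilon^{-2})$ main iterations and $O(\epsilon^{-3})$ first-order oracle calls. This paper asks whether it does better on its main application, sparse spectral clustering (SSC) started from the spectral solution. We construct SSC instances with two clusters and only $O(\log(1/\epsilon))$ data points that attain the first bound up to logarithmic factors, whatever subproblem solver is used. The same instances attain the second bound when the dual solver is started from zero. We also prove that finding an approximate stationary point of SSC that is no worse than the spectral solution is PLS-complete.
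\end{abstract}
\noindent\textbf{Keywords:} Manifold Optimization, Proximal Linear Algorithm, Sparse Spectral Clustering, Lower Bounds, Local Search

\section{Introduction}
We study the sparse spectral clustering (SSC) problem \citep{lu2016,wang2022}
\begin{equation}\label{ssc}
\min_{U\in\St(N,r)} F(U):=\ip{U}{SU}+\kappa\|UU^\top\|_1 .
\end{equation}
Here $\St(N,r)$ is the set of $N\times r$ matrices with orthonormal columns, $\|\cdot\|_1$ is the entrywise norm, and $S=I-D^{-1/2}\hat SD^{-1/2}$. The similarity matrix $\hat S$ is symmetric and nonnegative, and the diagonal matrix $D$ holds its row sums. For $\kappa=0$, \eqref{ssc} is an eigenvalue problem, and we call its minimizers \emph{spectral solutions}.

\citet{zheng2025} solve \eqref{ssc} by running their inexact manifold proximal linear (IManPL) algorithm from a spectral solution. They prove that an $\epsilon$-stationary point is reached in $O(\epsilon^{-2})$ main iterations and $O(\epsilon^{-3})$ first-order oracle calls. Their analysis covers general objectives $f+h\circ c$ on compact manifolds and arbitrary starting points. In contrast, \eqref{ssc} is a penalized eigenvalue problem, and the algorithm starts at the exact solution of the unpenalized one. Is this task any easier than the general one? We show that in the worst case it is not, even for $r=2$.

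\subsection{Existing Works and Challenges}
\citet{wang2022} proved the $O(\epsilon^{-2})$ bound for the exact method ManPL. Oracle bounds of order $\epsilon^{-3}$ are also known for related methods \citep{xu2025,he2025}. There are reasons to expect more for \eqref{ssc}. Its Kurdyka--\L ojasiewicz exponent is $1/2$, the value associated with linear convergence, when $\kappa=0$ \citep{liu2019} and when $r=1$ \citep{chen2026}.

Known lower bounds of order close to $\epsilon^{-2}$ use freely designed functions, built by interpolation \citep{cartis2010} or in dimension polynomial in $1/\epsilon$ \citep{carmon2020}. Descent methods need exponentially many steps on Nesterov's Chebyshev--Rosenbrock polynomial \citep{jarre2013}. Global quadratic optimization on Grassmannians is NP-hard \citep{lai2024}, which says nothing about stationary points. Finding those is CLS-complete for box-constrained quadratic programs \citep{fearnley2024}. It is complete for the class $\mathrm{PLS}\supseteq\mathrm{CLS}$ of local search problems \citep{johnson1988} when the objective is an arbitrary bounded smooth function given by a program \citep{hollender2023}. We know of no such result for \eqref{ssc}.

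There are three obstacles. First, the only design freedom in \eqref{ssc} is a nonnegative matrix and a scalar, and all entries of $UU^\top$ are penalized equally. Second, the instance determines the starting point. Third, a run of length $\epsilon^{-2}$ needs a long valley of slope about $\epsilon$. With $O(\log(1/\epsilon))$ points this slope is exponentially small, so even tiny errors in an encoding could create stationary points.

\subsection{Our Methods and Contributions}
If the range of $U$ contains the constant vector and $r=2$, the entries of $UU^\top$ are proportional to $1+y_iy_j$ for a vector $y$. The penalty can then enforce equations $y_iy_j=-1$, while $S$ enforces linear equations. The use of linear and reciprocal equations, with variables in tiny ranges, to express polynomial systems comes from \citet{abrahamsen2022} and \citet{abrahamsen2019}. We encode a chain of angle doublings, which is a circular version of Nesterov's Chebyshev chain. The new ingredients are an encoding in \eqref{ssc} that preserves exponentially small slopes, a linear equation that places the spectral solution at the start of the valley, and a weakly attached point that slows down the dual solver.

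Our results, all for $r=2$, are the following.
\begin{enumerate}[(i)]
\item On an instance with $\Theta(\log(1/\epsilon))$ points, IManPL needs $\epsilon^{-2}/\operatorname{polylog}(1/\epsilon)$ main iterations (Theorem \ref{thm:outer}). This is exponential in $N$. The bound holds for every method with the usual sufficient decrease property, including ManPL.
\item On the same instance, IManPL with its accelerated dual solver started from zero needs $\epsilon^{-3}/\operatorname{polylog}(1/\epsilon)$ oracle calls, under either adaptive stopping rule (Theorem \ref{thm:total}). Thus both exponents of \citet{zheng2025} are sharp for SSC.
\item Finding an $\epsilon$-stationary point no worse than a spectral solution is PLS-complete (Theorem \ref{thm:pls}). Hence no algorithm does this in time polynomial in the input length and $\log(1/\epsilon)$, unless every problem in PLS is solvable in polynomial time.
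\end{enumerate}

Section \ref{sec:prelim} recalls the algorithm, and Section \ref{sec:encode} gives the encoding. Sections \ref{sec:outer}, \ref{sec:total} and \ref{sec:pls} prove the three theorems. Section \ref{sec:concl} concludes.

\section{Preliminaries, Notation, and Assumptions}\label{sec:prelim}
From now on $r=2$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the operator norm. We put $P=UU^\top$ and denote the rows of $U$ by $u_i$. For $W$ tangent to $\St(N,2)$ at $U$, let
\[
Y(W)=P+UW^\top+WU^\top,\qquad m_U(W)=\ip{S}{Y(W)}+\kappa\|Y(W)\|_1 .
\]
The subproblem of IManPL is to minimize $m_U^t(W):=m_U(W)+\|W\|^2/(2t)$ over the tangent space. Let $V=V(U)$ be its solution, and let
\[
v=v(U)=\|V\|,\qquad \Delta(U)=F(U)-m_U^t(V).
\]
Strong convexity gives $v^2\le 2t\Delta(U)$. The optimality condition is
\begin{equation}\label{opt}
V=-2t(I-P)(S+\kappa\Gamma)U\quad\text{for a symmetric }\Gamma\in\partial\|\cdot\|_1(Y(V)).
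\end{equation}
The quantities $P$, $v$ and $\|u_i\|$ do not change when $U$ is multiplied on the right by an orthogonal matrix.

\begin{definition}
A point $U$ is \emph{$\epsilon$-stationary} if $v(U)\le t\epsilon$, and \emph{stationary} if $v(U)=0$. It is \emph{$\epsilon$-spectral} if $\ip{U}{SU}$ is within $\epsilon$ of its minimum on $\St(N,2)$.
\end{definition}

At $U=U_k$, IManPL finds a tangent $\tilde V$ that satisfies one of two conditions:
\begin{equation}\label{stop}
m_U^t(\tilde V)-m_U^t(V)\le
\begin{cases}\rho_l\,\big(F(U)-m_U^t(\tilde V)\big)&\text{(LACC)},\\ \rho_h\|\tilde V\|^2/(2t)&\text{(HACC)}.\end{cases}
\end{equation}
It sets $U_{k+1}=\Retr_U(\alpha_k\tilde V)$, where $\alpha_k$ is the largest number in $\{1,\frac12,\frac14,\dots\}$ with $2F(U_{k+1})\le F(U)+m_U(\alpha_k\tilde V)$. Let $k_\epsilon$ be the index of the first $\epsilon$-stationary iterate.

\begin{assumption}\label{ass}
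The parameters $t>0$, $\rho_l>0$ and $\rho_h\in(0,1/4)$ are fixed, and $\Retr$ is the polar or the QR retraction.
\end{assumption}

These retractions satisfy $\|\Retr_U(W)-U\|=O(\|W\|)$ and $\|\Retr_U(W)-U-W\|=O(\|W\|^2)$ uniformly in $N$, since they act within the span of the four columns of $U$ and $W$. If $N\kappa\le1$, then $F$ is bounded by an absolute constant, and so are the Lipschitz constants $2\|S\|_2$, $N\kappa$ and $2$ in Section 5.1 of \citet{zheng2025}. Their upper bounds are therefore uniform in $N$ over such instances. All our instances have $N\kappa\le1$.

\begin{lemma}[Sufficient Decrease]\label{lem:dec}
If $N\kappa\le1$, there is a constant $A$, depending only on $t,\rho_l,\rho_h$, such that IManPL satisfies
\[
\Delta(U_k)+\|U_{k+1}-U_k\|^2\le A\,\big(F(U_k)-F(U_{k+1})\big).
\]
\end{lemma}
\begin{proof}
By Lemma 4 of \citet{zheng2025}, (HACC) implies (LACC) with $\rho_l=\rho_h/(1-2\sqrt{\rho_h})$. Under (LACC), the line search and the convexity of $m_U$ give
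\[
F(U_k)-F(U_{k+1})\ge\frac{\alpha_k}2\big(F(U)-m_U(\tilde V)\big)\ge\frac{\alpha_k}{2}\Big(\frac{\Delta(U)}{1+\rho_l}+\frac{\|\tilde V\|^2}{2t}\Big).
\]
The proof of their Lemma 5 bounds $\alpha_k$ from below in terms of $t$ and the constants above.
\end{proof}

\section{Encoding Quadratic Equations in SSC}\label{sec:encode}
A \emph{square system} in $n\ge10$ variables has the form
\begin{equation}\label{sys}
\hat\ell_k(x)=\ell_k(x)^2\quad(k=1,\dots,m),\qquad x\in[-1,1]^n,
\end{equation}
where $\ell_k,\hat\ell_k$ are linear forms whose coefficient vectors have $\ell_1$ norm at most one. The choice $\ell_k=0$ gives a linear equation, and $x=0$ is always a solution. We build an SSC instance that imitates the minimization of $x_1$ over \eqref{sys}, started from $x=0$.

\subsection{The Instance}
Fix a sufficiently small absolute rational constant $\eta>0$. The constants in $O(\eta)$ and $O(\eta^2)$ below do not depend on it. Put $\delta=\eta^2/n$ and $s_k=2+k/(m+1)$. Each data point $i$ receives a value $\bar y_i$. The \emph{moving} points are
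\begin{itemize}
\item \emph{variable points} $1,\dots,n$, with value $4$;
\item a \emph{probe pair} $\{i_k,j_k\}$ for each equation, with values $s_k$ and $-1/s_k$;
\item three \emph{slack points}, with values $2/3$, $5$ and $6$.
\end{itemize}
The \emph{fixed} points are
\begin{itemize}
\item a point $o$ with value $0$, and two \emph{calibration points} with values $2$ and $-1/2$;
\item two \emph{fences} with values $-1/(4\pm\delta)$, shared by the variable points, and two fences with values $-1/(a\pm\eta)$ for the slack point with value $a$;
\item for each point listed so far, moving or fixed, a new point with the opposite value;
\item $2\lceil X/2\rceil$ padding points, half with value $c$ and half with value $-c$, where $X=\sum(\bar y_i^2-1)$ over all previous points and $c^2=1-X/(2\lceil X/2\rceil)$;
\item equally many \emph{bulk points} with values $1$ and $-1$. Let $b$ be one with value $1$.
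\end{itemize}
Finally, there is a \emph{pendant point} with index $0$ and $\bar y_0=0$. Let $N$ be the number of points and $\bar N=N-1$. We take just enough bulk points that at most $\eta^2\bar N$ points lie outside the bulk, so $N=\Theta(n+m)$.

Each probe pair contributes a nonnegative amount to $X$. Hence $X\ge2(15n-14)\ge200$ and $0\le c\le1/10$. Let $\pi$ be the vector with $\pi_0=0$ and all other entries $1$. By construction, $\pi^\top\bar y=0$ and $\|\pi\|^2=\|\bar y\|^2=\bar N$. Thus
\[
\bar P=(\pi\pi^\top+\bar y\bar y^\top)/\bar N
\]
is a projection of rank two. Put $\Sigma_{ij}=\operatorname{sign}(1+\bar y_i\bar y_j)\in\{0,\pm1\}$ for $i,j\ne0$, and $\Sigma_{0j}=\Sigma_{j0}=1$ for all $j$. Let $z$ be the component of $\Sigma\bar y/\bar N$ orthogonal to $\pi$ and $\bar y$.

The instance has two parameters $\mu$ and $\sigma$. For a large absolute constant $C_0$, we require
\[
0<\mu\le\min\{N^{-C_0},t\},\qquad \tau:=\mu^5,\qquad B:=\tau^{-8},\qquad 0\le\sigma\le\tau^2 .
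\]
We write $\hO(a)$ for a quantity of norm at most $N^Ca$, and $a\lesssim a'$ if $a\le\mu^{-C}a'$. Here $C$ is an absolute constant that does not depend on $C_0$. We take $C_0$ so large that each $\hO(\tau)$ below is at most $\mu^4$.

Let $\mathcal W$ be the space of vectors $w$ supported on the moving points such that, with $\xi=(w_1,\dots,w_n)/\delta$,
\begin{equation}\label{W}
w_{i_k}=s_k\Big(\mu\ell_k(\xi)+\frac{\mu^2}2\hat\ell_k(\xi)\Big),\qquad
w_{j_k}=\frac1{s_k}\Big(\mu\ell_k(\xi)-\frac{\mu^2}2\hat\ell_k(\xi)\Big),\qquad z^\top w=0 .
\end{equation}
The last equation will control the spectral solution. Let $\mathcal L=\operatorname{span}(\pi,\bar y)+\mathcal W$, and let $\Omega$ be the orthogonal projection onto $\mathcal L^\perp$. Then $\mathcal L\perp z$ and $\Omega e_0=e_0$. With $E_{ij}=e_ie_j^\top+e_je_i^\top$, define
\begin{equation}\label{M}
M=\Sigma-B\Omega+2B\pi\pi^\top-\tau^2E_{1b}+\sigma E_{0o}.
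\end{equation}
All entries of $M+BI$ lie in $[1,4B]$. Its Perron root $\lambda$ therefore lies in $[N,4BN]$. Let $Q$ be the diagonal matrix holding its positive unit Perron vector, and set
\[
\hat S=Q(M+BI)Q,\qquad \kappa=1/\lambda .
\]
Then $D=\lambda Q^2$ and $S=I-\kappa(M+BI)$. Also $N\kappa\le1$ and $1\lesssim\kappa$. Up to an additive constant, $F(U)=\kappa G(P)$, where
\begin{align}
G(P)&=\sum_{i,j}\big(|P_{ij}|-\Sigma_{ij}P_{ij}\big)+B\,R(P)+2\tau^2P_{1b}-2\sigma P_{0o},\label{G}\\
R(P)&=\ip{\Omega}{P}+2\|(I-P)\pi\|^2 .\nonumber
\end{align}
The summands and $R$ are nonnegative and vanish at $\bar P$. The last two terms of \eqref{G} total at most $4\tau^2$ in absolute value. We define a sublevel set and read off the variables by
\[
\mathcal U=\{U: G(P)\le\tau\},\qquad x_l(U)=(\bar NP_{lb}-5)/\delta\quad(l=1,\dots,n).
\]
Note that $F$ varies by at most $2\tau$ on $\mathcal U$.

\subsection{Technical Lemmas}
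\begin{lemma}\label{lem:basic}
\begin{enumerate}[(a)]
\item $\|\Sigma-\frac12(\pi\pi^\top+\bar y\bar y^\top)\|_2\le\bar N/8$.
\item $\|z\|_\infty\le8$. The $3\times3$ matrix $T$ whose rows are $\pi,\bar y,z$ restricted to the slack points has determinant $-1+O(\eta^2)$.
\item Suppose $R(P)\le\zeta^2$ with $0\le\zeta\le1/10$. Then, up to a right orthogonal factor, $U=[p,y]/\sqrt{\bar N}$ with $y\perp\pi$ and $p=\pi+\hO(\zeta)$. Moreover, $y=y'+\hO(\zeta)$ for some $y'\in\mathcal L$ with $y'\perp\pi$ and $\|y'\|^2=\bar N$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The matrix has bounded entries and vanishes on pairs of bulk points. Its Frobenius norm is therefore $O(\eta)\bar N$.

(b) We have $\|\Sigma\bar y\|_\infty\le\|\bar y\|_1\le\bar N$. So the coefficients of $\Sigma\bar y/\bar N$ along $\pi$ and $\bar y$ are at most one in absolute value, and $\|z\|_\infty\le1+1+6$. Summing over the bulk shows that $\Sigma\bar y/\bar N$ equals $(0,1,1)+O(\eta^2)$ on the slack points. The matrix with rows $(1,1,1)$, $(2/3,5,6)$, $(0,1,1)$ has determinant $-1$.

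(c) Take $p$ proportional to $P\pi$, and $y$ in the range of $P$ and orthogonal to $p$. Then $y\perp\pi$ and $\|\Omega y\|^2\le\bar N\zeta^2$. Take $y'$ proportional to $(I-\Omega)y$.
\end{proof}

\begin{lemma}[Spectral Solution]\label{lem:spec}
If $U$ is $\kappa\tau^4$-spectral, then $G(P)\le\tau/2$ and $\|x(U)\|\le\mu$.
\end{lemma}
\begin{proof}
Put $\theta=\|P-\bar P\|$. The hypothesis gives
\begin{equation}\label{spec}
\tau^4\ge\ip{M}{\bar P-P}\ge\ip{\Sigma}{\bar P-P}+B\,R(P)-4\tau^2\theta .
\end{equation}
Hence $R(P)=\hO(\tau^8)$. By Lemma \ref{lem:basic}(c), $P=P'+\hO(\tau^4)$ with $P'=(\pi\pi^\top+y'y'^\top)/\bar N$. Write $y'=\bar y\cos\omega+y''\sin\omega$, where $y''\in\mathcal L$ is orthogonal to $\pi$ and $\bar y$, and $\|y''\|^2=\bar N$. Since $y''\perp z$, we have $\bar y^\top\Sigma y''=0$. Lemma \ref{lem:basic}(a) now yields
\[
\ip{\Sigma}{\bar P-P'}=\frac{\sin^2\omega}{\bar N}\big(\bar y^\top\Sigma\bar y-y''^\top\Sigma y''\big)\ge\frac{\bar N}{4}\sin^2\omega=\frac{\bar N}8\|\bar P-P'\|^2 .
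\]
With \eqref{spec}, this gives $\theta^2=\hO(\tau^4+\tau^2\theta)$, so $\theta=\hO(\tau^2)$. The bound on $x$ follows from $\bar N\bar P_{lb}=5$. Finally,
\[
G(P)=G(\bar P)+\|P\|_1-\|\bar P\|_1+\ip{M}{\bar P-P}\le4\tau^2+N\theta+\tau^4\le\tau/2 .\qedhere
\]
\end{proof}

\begin{lemma}[Sublevel Set]\label{lem:level}
Let $U\in\mathcal U$ and $x=x(U)$.
\begin{enumerate}[(a)]
\item Up to a right orthogonal factor, $U=[p,y]/\sqrt{\bar N}$ with $y\perp\pi$, $p=\pi+\hO(\tau)$ and $y=\bar y+w+\hO(\tau)$. Here $w\in\mathcal W$, $\|w\|_\infty=O(\eta^2)$, and $(w_1,\dots,w_n)/\delta=x+\hO(\tau)$.
\item $\|x\|_\infty\le1+\mu$, and $|\hat\ell_k(x)-\ell_k(x)^2|\le\mu$ for all $k$.
\item Let $i$ be moving, let $j\ne0$, and suppose $\{i,j\}$ is not a probe pair. Then $\Sigma_{ij}P_{ij}\ge\mu^2$, unless $i$ is a variable point with $\pm x_i\ge1-\mu$ and $j$ is the fence with value $-1/(4\pm\delta)$.
\end{enumerate}
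\end{lemma}
\begin{proof}
Each nonnegative term in \eqref{G} is at most $2\tau$. Apply Lemma \ref{lem:basic}(c) with $\zeta=\tau$, and write $y'=\alpha\pi+\beta\bar y+w$ with $w\in\mathcal W$. For $i,j\ne0$ we have $\bar NP_{ij}=1+y_i'y_j'+\hO(\tau)$. Therefore
\begin{equation}\label{signs}
1+y_i'y_j'=\hO(\tau)\ \text{ if }\Sigma_{ij}=0,\qquad \Sigma_{ij}(1+y_i'y_j')\ge-\hO(\tau)\ \text{ otherwise}.
\end{equation}
The pairs of fixed points with values $(1,-1)$ and $(2,-1/2)$ give
\[
1+\alpha^2-\beta^2=\hO(\tau),\qquad 1+\alpha^2+\tfrac32\alpha\beta-\beta^2=\hO(\tau).
\]
Thus $\alpha=\hO(\tau)$ and, after changing the sign of $y$ if necessary, $\beta=1+\hO(\tau)$. It follows that $y=\bar y+w+\hO(\tau)$ and $x_l=w_l/\delta+\hO(\tau)$.

Applied to the fences, \eqref{signs} gives $|w_l|\le\delta+\hO(\tau)$ at the variable points and $|w_i|\le2\eta$ at the slack points. Applied to a probe pair, it gives
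\[
\mu^2\Big(\hat\ell_k(x)-\ell_k(x)^2+\frac{\mu^2}{4}\hat\ell_k(x)^2\Big)=\hO(\tau).
\]
This proves (b).

The probe entries of $w$ are $O(\mu)$, so the entries outside the slack points have $\ell_1$ norm at most $3\eta^2$. We also have
\[
\pi^\top w=\hO(\tau),\qquad \bar y^\top w=-\tfrac12\|w\|^2+\hO(\tau)=O(\eta^2),\qquad z^\top w=0 .
\]
Hence $T$ maps the slack part of $w$ to a vector of size $O(\eta^2)$. By Lemma \ref{lem:basic}(b), that part is itself $O(\eta^2)$. This proves (a).

For (c), the list of values shows that $|1+\bar y_i\bar y_j|\ge1/10$, which a change of $O(\eta^2)$ cannot overcome, except in three cases.
\begin{itemize}
\item For a slack point and one of its fences, $|1+\bar y_i\bar y_j|\ge\eta/7$, and the change is $O(\eta^2)$.
\item For a probe point and a calibration point or a point of another probe pair, $|1+\bar y_i\bar y_j|\ge1/(3m+3)$, and the change is $O(\mu)$.
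\item For a variable point and one of its fences, $\Sigma_{ij}=\pm1$ and $\bar NP_{ij}=\delta(\pm1-x_i)/(4\pm\delta)+\hO(\tau)$.
\end{itemize}
The claim follows in each case.
\end{proof}

In the next two proofs, $U$ has the form in Lemma \ref{lem:level}(a), $\Gamma$ is as in \eqref{opt}, and $K=\Gamma-M$. By \eqref{opt},
\begin{equation}\label{Z}
Z:=(I-P)KU\quad\text{satisfies}\quad\|Z\|=v/(2t\kappa)\lesssim v .
\end{equation}
We also use $|Y(V)_{ij}-P_{ij}|\le2v$. Put $\nu_j=1-\Gamma_{0j}\ge0$ and $\nu=\sum_{j\ne0}\nu_j$.

\begin{lemma}[Pendant Point]\label{lem:pend}
If $U\in\mathcal U$, then $\sigma+\nu\lesssim\|u_0\|+v$ and $\|u_0\|\lesssim\sigma+v$.
\end{lemma}
\begin{proof}
Row $0$ of the identity $KU=U(U^\top KU)+Z$ reads
\begin{equation}\label{row0}
u_0H=\sigma u_o+\sum_{j\ne0}\nu_ju_j+Z_0,\qquad H:=(B-1+\Gamma_{00})I-U^\top KU .
\end{equation}
Since $B\ip{\Omega}{P}\le2\tau$, we have $U^\top KU\preceq(2N+1)I$. So $H\succeq I$, and also $\|H\|_2\lesssim1$. Every $u_j$ with $j\neq0$ has first coordinate at least $1/(2\sqrt{\bar N})$. The first coordinate of \eqref{row0} therefore gives the first claim.

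If $\nu_j>0$, then $Y(V)_{0j}\le0$, and so $\ip{u_0}{u_j}\le2v$. The inner product of \eqref{row0} with $u_0$ now gives
\[
\|u_0\|^2\le(\sigma+\|Z\|)\|u_0\|+2v\nu\lesssim(\sigma+v)\|u_0\|+v^2,
\]
which implies the second claim.
\end{proof}

The next lemma is the key step. The errors of size $\mu$ only perturb the coefficients of the linearized equations. They do not enter \eqref{slope} additively, so slopes far below $\mu$ are preserved.

\begin{lemma}[Slope]\label{lem:slope}
Let $U\in\mathcal U$ and $x=x(U)$. There are numbers $\varepsilon_k$ with $|\varepsilon_k|\le\mu$ such that the following holds. Suppose $\dot x\in\R^n$ satisfies
\begin{equation}\label{tan}
\hat\ell_k(\dot x)=\big(2\ell_k(x)+\varepsilon_k\big)\,\ell_k(\dot x)\quad\text{for all }k,
\end{equation}
and $x_l\dot x_l\le0$ whenever $|x_l|\ge1-\mu$. Then
\begin{equation}\label{slope}
-\dot x_1\lesssim(v+\sigma^2)\,\|\dot x\| .
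\end{equation}
\end{lemma}
\begin{proof}
Put $\theta_k=y_{i_k}/s_k$ and $\theta_k'=-s_ky_{j_k}$. By Lemma \ref{lem:level}(a), these equal $1\pm\mu\ell_k(x)+\mu^2\hat\ell_k(x)/2+O(\mu^4)$, respectively. Define $\varepsilon_k$ by
\[
2\ell_k(x)+\varepsilon_k=\frac{2(\theta_k-\theta_k')}{\mu(\theta_k+\theta_k')} .
\]
Then $\varepsilon_k=O(\mu^2)$. We may assume $v\le\tau$, since otherwise \eqref{slope} is trivial.

Define $\dot y$, supported on the moving points, as follows. Its variable entries are $\delta\dot x$, and its probe entries are given by \eqref{W}. Its slack entries solve $p^\top\dot y=y^\top\dot y=z^\top\dot y=0$. The matrix of this system is $T+O(\eta^2)$, which has a bounded inverse. Thus $\dot y\in\mathcal W$, $P\dot y=0$ and $\|\dot y\|=\hO(\|\dot x\|)$. By \eqref{Z},
\[
|\dot y^\top Ky|\lesssim v\|\dot x\| .
\]
Since $\Omega\dot y=0$, $\pi^\top y=0$ and $\dot y_0=\dot y_o=\dot y_b=0$, \eqref{M} gives the exact identity
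\[
\dot y^\top Ky=\tau^2\delta y_b\,\dot x_1+\frac12\sum_{i,j}(\Gamma_{ij}-\Sigma_{ij})(\dot y_iy_j+y_i\dot y_j).
\]
Only pairs that contain a moving point contribute to the sum. They are of four kinds.
\begin{itemize}
\item For a probe pair, $\dot y_iy_j+y_i\dot y_j=\mu(\theta_k-\theta_k')\ell_k(\dot x)-\frac{\mu^2}2(\theta_k+\theta_k')\hat\ell_k(\dot x)$, which is zero by \eqref{tan}.
\item If $\Sigma_{ij}P_{ij}\ge\mu^2>2v$, then $\Gamma_{ij}=\Sigma_{ij}$.
\item In the exceptional case of Lemma \ref{lem:level}(c), we have $\pm(\Gamma_{ij}-\Sigma_{ij})\le0$, $\pm\dot y_i\le0$, $y_j<0$ and $\dot y_j=0$. The term is nonpositive.
\item The pairs containing $0$ contribute at most $2\nu|y_0|\|\dot y\|\lesssim(\sigma+v)^2\|\dot x\|$, by Lemma \ref{lem:pend}.
\end{itemize}
Since $y_b\ge1/2$ and $v\le1$, \eqref{slope} follows.
\end{proof}

Fix an absolute constant $C_1\ge1$ such that $\kappa\ge\mu^{C_1}$ and the inequalities in Lemmas \ref{lem:pend} and \ref{lem:slope} hold with the factor $\mu^{-C_1}$.

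\section{Lower Bound for Main Iterations}\label{sec:outer}
Let $d$ be a large integer. Take real variables $x_1,\dots,x_{2d+1}$, and form the complex numbers
\[
\phi_0=1-\mathrm ix_1,\qquad \phi_j=1+4(x_{2j}+\mathrm ix_{2j+1})\quad(j=1,\dots,d).
\]
The equations
\begin{equation}\label{chain}
\phi_j\overline{\phi_{j-1}}=\phi_{j-1}\qquad(j=1,\dots,d)
\end{equation}
say that $\phi_j$ has modulus one and twice the argument of $\phi_{j-1}$. Their real and imaginary parts have no constant term, and each contains at most two products $x_ax_{a'}$. For each product, add two variables $h_\pm$ with equations $h_\pm=((x_a\pm x_{a'})/2)^2$, and replace the product by $h_+-h_-$. After dividing the resulting linear equations by an absolute constant, we obtain a square system with $n,m=\Theta(d)$.

Let $\mathcal I_d$ be its SSC instance with
\[
\mu=N^{-C_0},\qquad \sigma=\mu^{-3C_1}2^{-d}.
\]
Here $N=\Theta(d)$ and $1/\mu$ is polynomial in $d$, so these parameters are admissible for large $d$.

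\begin{lemma}\label{lem:nostat}
Consider $\mathcal I_d$ for large $d$. If $U\in\mathcal U$ and $x_1(U)\ge-1/2$, then $v(U)\ge\mu^{C_1+1}2^{-d}$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:level}(b), \eqref{chain} holds up to $O(\mu)$ at every point of $\mathcal U$. Since $|\phi_0|\ge1$, induction on $j$ gives
\begin{equation}\label{double}
\phi_j=\phi_{j-1}/\overline{\phi_{j-1}}+O(\mu),\qquad|\phi_j|=1+O(\mu)\qquad(j\ge1).
\end{equation}
The constants do not grow with $j$, because each step uses only $|\phi_{j-1}|\ge1/2$. In particular, all variables other than $x_1$ are at most $0.6$ in absolute value.

After eliminating $\dot h_\pm$, the equations \eqref{tan} become
\[
\dot\phi_j\overline{\phi_{j-1}}+\phi_j\overline{\dot\phi_{j-1}}-\dot\phi_{j-1}=\mathcal E_j(\dot\phi_{j-1},\dot\phi_j),
\]
where $\mathcal E_j$ is real-linear with norm $O(\mu)$. Starting from $\dot x_1=-1$, we can solve them successively, and $|\dot\phi_j|\le(2+O(\mu))|\dot\phi_{j-1}|$. As $d\mu\le1$, we get $\|\dot x\|=O(2^d)$. The sign condition of Lemma \ref{lem:slope} holds because $x_1\ge-1/2$. Hence $1\le O(2^d)\mu^{-C_1}(v+\sigma^2)$. The claim follows because $\sigma^2=4^{-d}\operatorname{poly}(d)$.
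\end{proof}

\begin{lemma}\label{lem:long}
Fix $A>0$ and let $d$ be large. On $\mathcal I_d$, let $U_0$ be a spectral solution, and suppose
\begin{equation}\label{suff}
\|U_{k+1}-U_k\|^2\le A\,\big(F(U_k)-F(U_{k+1})\big)\quad\text{for all }k .
\end{equation}
Then all $U_k$ lie in $\mathcal U$, and $x_1(U_k)\ge-1/4$ for $k<4^d$.
\end{lemma}
\begin{proof}
Lemma \ref{lem:spec} and monotonicity give $U_k\in\mathcal U$. So $\sum_k\|U_{k+1}-U_k\|^2\le2A\tau$. Each $\phi_j$ is an $\hO(1)$-Lipschitz function of $U$, and hence
\[
\sum_k|\phi_j(U_{k+1})-\phi_j(U_k)|^2\le\mu\quad\text{for every }j .
\]
Choose arguments $\vartheta_j(k)$ of $\phi_j(U_k)$ with $\vartheta_j(0)=O(\mu)$ and with increments at most $2|\phi_j(U_{k+1})-\phi_j(U_k)|$ in absolute value. By \eqref{double}, $\vartheta_j-2\vartheta_{j-1}$ is always within $O(\mu)$ of a whole number of full turns. It starts at $O(\mu)$ and changes by at most $6\sqrt\mu$ per step, so it stays $O(\mu)$. Consequently
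\[
\vartheta_d(k)\ge2^d\big(\vartheta_0(k)-O(\mu)\big),\qquad \vartheta_0(k)=\arctan\big(-x_1(U_k)\big).
\]
If $x_1(U_k)<-1/4$, then $\vartheta_d(k)-\vartheta_d(0)\ge2^d/5$. The Cauchy--Schwarz inequality gives $4^d/25\le4\mu k$, so $k\ge4^d$.
\end{proof}

\begin{theorem}\label{thm:outer}
Under Assumption \ref{ass}, there is an absolute constant $C$ with the following property. For every sufficiently small $\epsilon>0$, there is an SSC instance with $r=2$, positive similarities, $N=\Theta(\log(1/\epsilon))$ and $N^{-C}\le\kappa\le1/N$, on which every run of IManPL from a spectral solution has
\[
k_\epsilon\ge\frac{\epsilon^{-2}}{\log^C(1/\epsilon)} .
\]
Moreover, the first $2^{\Omega(N)}$ iterates are at distance $\Omega(N^{-2})$ from every stationary point $U$ with $F(U)\le F(U_0)$. Both statements hold for every sequence that starts at a spectral solution and satisfies \eqref{suff} with a fixed $A$.
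\end{theorem}
\begin{proof}
IManPL satisfies \eqref{suff} by Lemma \ref{lem:dec}. By Lemmas \ref{lem:nostat} and \ref{lem:long}, there is an absolute $C_2$ such that $v(U_k)/t\ge d^{-C_2}2^{-d}$ on $\mathcal I_d$ for all $k<4^d$. Let $d$ be the largest integer with $d^{-C_2}2^{-d}>\epsilon$. Then
\begin{equation}\label{choice}
k_\epsilon\ge4^d,\qquad d=\Theta(\log(1/\epsilon)),\qquad 2^{d+1}\ge\epsilon^{-1}(d+1)^{-C_2},
\end{equation}
which proves the first claim. By Lemma \ref{lem:nostat}, stationary points in $\mathcal U$ have $x_1<-1/2$. The second claim follows from Lemma \ref{lem:long}, since $x_1$ is $O(N^2)$-Lipschitz.
\end{proof}

\section{Subproblem Solver and Overall Oracle Lower Bound}\label{sec:total}
For $\Lambda\in[-\kappa,\kappa]^{N\times N}$, let
\[
\mathcal D(\Lambda)=\min_W\Big\{\ip{S+\Lambda}{Y(W)}+\frac{\|W\|^2}{2t}\Big\},
\]
where $W$ ranges over the tangent space. The minimizer is $V_\Lambda=-2t(I-P)\big(S+\frac12(\Lambda+\Lambda^\top)\big)U$. Evaluating the quadratic at $W=V$ gives
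\begin{equation}\label{gap}
m_U^t(V)-\mathcal D(\Lambda)=\frac{\|V-V_\Lambda\|^2}{2t}+\sum_{i,j}\big(\kappa|Y(V)_{ij}|-\Lambda_{ij}Y(V)_{ij}\big).
\end{equation}
Every term on the right is nonnegative.

\citet{zheng2025} maximize $\mathcal D$ by the accelerated proximal gradient (APG) method of \citet{tseng2008}. For SSC their step size equals $1/(2t)$, and the iteration is
\begin{align*}
\Lambda_c^{j+1}&=(1-\gamma_j)\Lambda_a^j+\gamma_j\Lambda_b^j,\\
\Lambda_b^{j+1}&=\operatorname{clip}_{[-\kappa,\kappa]}\Big(\Lambda_b^j+\frac{1}{2t\gamma_j}Y\big(V_{\Lambda_c^{j+1}}\big)\Big),\\
\Lambda_a^{j+1}&=(1-\gamma_j)\Lambda_a^j+\gamma_j\Lambda_b^{j+1},
\end{align*}
with weights satisfying $1/(j+1)\le\gamma_j\le2/(j+2)$. The candidate $\tilde V$ is a weighted average of the matrices $V_{\Lambda_c^{j+1}}$. APG stops when \eqref{stop} holds with $m_U^t(V)$ replaced by $\mathcal D(\Lambda_a^{j+1})$. For $N\kappa\le1$, their Lemma 6 gives
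\begin{equation}\label{rate}
m_U^t(V)-\mathcal D(\Lambda_a^j)=O(t/j^2)\qquad(j\ge2).
\end{equation}
Let $J_k$ be the number of APG iterations at $U_k$, and let $J(\epsilon)=\sum_{k<k_\epsilon}J_k$. Their bound $J(\epsilon)=O(\epsilon^{-3})$ allows any feasible dual starting point.

\begin{theorem}\label{thm:total}
Run IManPL from a spectral solution on the instance of Theorem \ref{thm:outer}, with (LACC) or (HACC). Start each call of APG at $\Lambda_a^0=\Lambda_b^0=0$. Then, for an absolute constant $C$ and all sufficiently small $\epsilon$,
\[
J(\epsilon)\ge\frac{\epsilon^{-3}}{\log^C(1/\epsilon)} .
\]
\end{theorem}
\begin{proof}
By Lemma \ref{lem:dec}, $\sum_k\Delta(U_k)\le2A\tau\le\mu$. So at least half of the indices $k<4^d$ have $\Delta(U_k)\le2\mu4^{-d}$. Fix such an index and put $U=U_k$. For large $d$ we have $v\le2^{-d}$. Lemma \ref{lem:pend} and the choice of $\sigma$ give
\begin{equation}\label{u0}
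\mu^{-C_1}2^{-d}\le\|u_0\|\le2\mu^{-4C_1}2^{-d}.
\end{equation}
We show that the $(0,0)$ entry of the dual variable must travel far, and that it moves slowly.

Consider the moment when APG stops. Under (LACC), the right side of \eqref{stop} is at most $\rho_l\Delta(U)$. Under (HACC), strong convexity gives $\|\tilde V-V\|\le\|\tilde V\|/2$. Then $\|\tilde V\|\le2v$, and the right side is at most $\Delta(U)$. In both cases,
\[
m_U^t(V)-\mathcal D(\Lambda_a^{J_k})\le4^{-d}.
\]
By \eqref{u0}, $Y(V)_{00}\ge\|u_0\|^2-2\|u_0\|v\ge\|u_0\|^2/2$. If $(\Lambda_a^{J_k})_{00}\le\kappa/2$, then \eqref{gap} would be at least $\kappa\|u_0\|^2/4>4^{-d}$. Hence $(\Lambda_a^{J_k})_{00}>\kappa/2$.

Next, \eqref{gap} and \eqref{rate} give $\|V_{\Lambda_a^j}-V\|=O(t/(j+1))$. This also holds for $j\le1$, since $V$ and all $V_\Lambda$ have norm $O(t)$. As $\|\Lambda_c^{j+1}-\Lambda_a^j\|\le2N\kappa\gamma_j$, the same estimate holds for $\Lambda_c^{j+1}$. Therefore
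\[
\big|Y\big(V_{\Lambda_c^{j+1}}\big)_{00}\big|\le2\|u_0\|^2+O\big(t\|u_0\|/(j+1)\big).
\]
Clipping is nonexpansive, and $\Lambda_a^{J_k}$ is a convex combination of $\Lambda_b^0,\dots,\Lambda_b^{J_k}$. Summing the increments of $(\Lambda_b^j)_{00}$ gives
\[
\kappa/2<J_k^2\|u_0\|^2/t+O(J_k\|u_0\|).
\]
Thus $J_k\|u_0\|\ge c_t\kappa$ for some $c_t>0$ that depends only on $t$. By \eqref{u0}, $J_k\ge\mu^{5C_1+1}2^d$ for large $d$. Summing over the selected indices gives $J(\epsilon)\ge\frac12\mu^{5C_1+1}8^d$, and \eqref{choice} completes the proof.
\end{proof}

\section{Complexity of Obtaining an $\epsilon$-Stationary Point by Any Algorithm}\label{sec:pls}
The following search problem describes what a descent method returns on SSC.

\begin{definition}
In \textsc{SSC-Descent}, the input consists of rational $\hat S$, $\kappa$ and $\epsilon$, written in binary, and $r=2$. The output is a rational matrix within distance $\epsilon$ of $UU^\top$, where $U$ is $\epsilon$-stationary and $F(U)\le F(U_0)+\epsilon$ for some $\epsilon$-spectral $U_0$.
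\end{definition}

\citet{hollender2023} proved that the following problem is PLS-hard. One is given positive rationals $\epsilon_1,B_1,L$ and a function $f:\R^2\to[-B_1,B_1]$ with $L$-Lipschitz gradient. The function is presented by polynomial-time procedures that evaluate $f$ and $\nabla f$ to any requested precision. The task is to find a point with $\|\nabla f\|\le\epsilon_1$. By rescaling the argument and the values, we may assume $B_1=1$ and $\epsilon_1=100$.

We first replace $f$ by a polynomial. Extracting bits on several shifted grids is a familiar device in such reductions; see, for example, \citet{fearnley2024}.

\begin{lemma}\label{lem:circuit}
One can construct in polynomial time an arithmetic circuit, with additions, multiplications and rational constants, whose output $\tilde f$ satisfies $|\tilde f-f|\le\frac12$ and $\|\nabla\tilde f-\nabla f\|\le\frac12$ on $[-2,2]^2$. On this square, all gate values are bounded by a computable number of polynomial bit length.
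\end{lemma}
\begin{proof}
Let $q$ be a sufficiently large even multiple of the input length, and let $h=2^{-q}$. Call a quantity \emph{negligible} if it is at most $2^{\operatorname{poly}(q)-2^{q/4}}$.

The map $\varphi(u)=(3u-u^3)/2$ is odd and preserves $[-1,1]$, where $\varphi'(u)=\frac32(1-u^2)\in[0,\frac32]$. It satisfies $\varphi(u)\ge11u/8$ on $[0,\frac12]$ and $1-\varphi(u)\le\frac32(1-u)^2$ on $[0,1]$. Let $\chi_k=(1+\varphi^{\circ k})/2$. It follows that $\chi_{4q}$ agrees with the unit step function, up to negligible errors in value and derivative, for $|u|\ge h/100$. So does $\chi_{q/2}$ for $|u|\ge1/3$.

For $|\theta|\le100/h$, repeated squaring computes $\frac12(1+\mathrm i\theta2^{-5q})^{2^{5q}}$. Its real and imaginary parts $\mathsf c(\theta)$ and $\mathsf s(\theta)$ are within $h^2$ of $\frac12\cos\theta$ and $\frac12\sin\theta$, in value and derivative.

For $\alpha\in\{0,1\}$ and $u\in[-2,2]$, put $r_\alpha=(u+4)/h+\alpha/2$. Call $\alpha$ \emph{safe} at $u$ if $r_\alpha$ is at distance at least $1/8$ from the integers. In that case $|\sin(\pi r_\alpha/2^j)|\ge h/16$ for $0\le j\le q+2$, where $\pi$ now denotes the usual constant. So $\chi_{4q}(-\mathsf s(\pi r_\alpha/2^j))$ equals the $j$-th binary digit of $\lfloor r_\alpha\rfloor$, up to negligible errors in value and derivative. Define weights
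\[
\psi_0(u)=\chi_{q/2}\big(-\mathsf c(2\pi r_0)\big),\qquad\psi_1=1-\psi_0 .
\]
They lie in $[0,1]$ and have derivatives $O((3/2)^{q/2}/h)$. If $\alpha$ is not safe, then $\psi_\alpha$ and $\psi_\alpha'$ are negligible.

Now let $\alpha\in\{0,1\}^2$ and $\xi\in[-2,2]^2$. The digits for the two coordinates specify a grid cell containing $\xi$. A Boolean circuit of size $\operatorname{poly}(q)$ computes from them the center $a$ of this cell, and approximations $\hat f,\hat g$ of $f(a),\nabla f(a)$ within $h^2$. Replace AND by multiplication and NOT by $u\mapsto1-u$. These operations preserve $[0,1]$. We obtain an arithmetic circuit for $T_\alpha(\xi)=\hat f+\hat g^\top(\xi-a)$, whose gates and their gradients are bounded by $2^{\operatorname{poly}(q)}$ on the whole square. If both components of $\alpha$ are safe, then
\[
|T_\alpha-f|=O((L+1)h^2),\qquad\|\nabla T_\alpha-\nabla f\|=O((L+1)h).
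\]
Put $\Psi_\alpha(\xi)=\psi_{\alpha_1}(\xi_1)\psi_{\alpha_2}(\xi_2)$ and $\tilde f=\sum_\alpha\Psi_\alpha T_\alpha$. Then $\tilde f-f=\sum_\alpha\Psi_\alpha(T_\alpha-f)$. The unsafe terms and their gradients are negligible. The safe terms and their gradients are $O((L+1)(3/2)^{q/2}h)$. The total is at most $1/2$ by the choice of $q$.
\end{proof}

\begin{theorem}\label{thm:pls}
For every fixed rational $t>0$, \textsc{SSC-Descent} is PLS-complete. That is, it reduces in polynomial time to a problem in PLS, and every problem in PLS reduces to it.
\end{theorem}
\begin{proof}
\emph{Hardness.} Extend the circuit of Lemma \ref{lem:circuit} to compute $\Phi(\xi)=\tilde f(\xi)+16\|\xi\|^2$. Let $H\ge1$ bound its gates on $[-2,2]^2$. We form a square system with variables $\xi_1,\xi_2$, a variable $x_g$ for each gate $g$, and the variable $x_1$. Their intended values are
\[
x_g=\frac{g(\xi)-g(0)}{4H}\in\Big[-\frac12,\frac12\Big],\qquad x_1=\frac{\Phi(\xi)-\Phi(0)}4\ge-\frac34 .
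\]
Input, constant and addition gates, and the definition of $x_1$, give homogeneous linear equations. A product $g=g'g''$ gives
\[
x_g=g''(0)x_{g'}+g'(0)x_{g''}+4H(h_+-h_-),\qquad h_\pm=\big((x_{g'}\pm x_{g''})/2\big)^2,
\]
with new variables $h_\pm$. We round the numbers $g(0)$ to accuracy $\mu$ and divide the linear equations by $12H$.

The system is triangular. Apart from $\xi$, each variable is determined by earlier ones, and each equation amplifies errors by a factor $O(H)$. Hence there is a number $\Xi$ of polynomial bit length, independent of $\mu$, with two properties. First, any $x$ as in Lemma \ref{lem:level}(b) is within $\Xi\mu$ of the intended values for its $\xi$. Second, for each unit vector $\dot\xi$, the equations \eqref{tan} have a solution with
\[
\|\dot x\|\le\Xi,\qquad|\dot x_1-\nabla\Phi(\xi)^\top\dot\xi/4|\le\Xi\mu .
\]
Take an admissible dyadic $\mu\le1/(100\,\Xi(L+1))$ of polynomial bit length, and build the SSC instance with $\sigma=0$.

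Let $U\in\mathcal U$. From $x_1\le1+\mu$ we get $16\|\xi\|^2\le4.1+3$, so $\|\xi\|\le0.7$. Thus the only bound in \eqref{sys} that can be within $\mu$ of being active is $x_1\le1$. Suppose $\|\nabla\Phi(\xi)\|>1$, and take $\dot\xi=-\nabla\Phi/\|\nabla\Phi\|$. Then $\dot x_1\le-1/5$, and Lemma \ref{lem:slope} gives $v(U)\ge\mu^{C_1}/(5\Xi)$. Therefore
\begin{equation}\label{decode}
U\in\mathcal U,\ v(U)\le\mu^{C_1+1}\quad\Longrightarrow\quad\|\nabla f(\xi)\|\le1+\tfrac12+32\|\xi\|\le24 .
\end{equation}

It remains to make the data rational. Let $\epsilon=\mu^C$ for a large constant $C$. The matrix $M+BI$ can be computed exactly over $\mathbb Q(c)$, and its entries lie in $[1,4B]$. By approximating its Perron pair, we obtain in polynomial time rational $\hat S'$ and $\kappa'$ with $\|S'-S\|+|\kappa'-\kappa|\le\epsilon^3$.

Consider a solution of \textsc{SSC-Descent} for $(\hat S',\kappa',\epsilon)$, with underlying points $U_0$ and $U$. For the unrounded instance, $U_0$ is $2\epsilon$-spectral and $F(U)\le F(U_0)+2\epsilon$. So $U\in\mathcal U$ by Lemma \ref{lem:spec}. The two subproblems at $U$ have solutions of norm $O(t)$, and on that ball their objectives differ by $\operatorname{poly}(N)\epsilon^3$. Strong convexity gives $v(U)\le2t\epsilon\le\mu^{C_1+1}$. The output matrix determines $\xi$ up to $\hO(\epsilon)$. By \eqref{decode}, this yields a point with $\|\nabla f\|\le100$.

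\emph{Membership.} The proof of Lemma 5 in \citet{zheng2025} provides a computable $\alpha\ge1/\operatorname{poly}(N,1+\kappa)$ at which the exact step passes the line search. Hence
\[
F(U)-F(\Retr_U(\alpha V))\ge\alpha v^2/(4t)\quad\text{for all }U .
\]
Put $\beta=\min\{\epsilon,\alpha t\epsilon^2/4\}$. As states, take the matrices $X$ on a sufficiently fine dyadic grid with $\|X^\top X-I\|\le1/2$. A state represents its polar factor $U$, and its cost is $F(U)$ computed within $\beta/8$. Each state has two neighbors. One is a fixed state that represents an $\epsilon$-spectral point $U_0$. The other is $\Retr_U(\alpha V)$, rounded so that $F$ changes by at most $\beta/8$.

All of these can be computed in polynomial time, since the subproblem is a strongly convex quadratic program with polyhedral terms. A state with no cheaper neighbor has $F(U)\le F(U_0)+\epsilon$ and $\alpha v^2/(4t)<\beta$. It therefore solves \textsc{SSC-Descent}.
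\end{proof}

\section{Conclusion}\label{sec:concl}
Two clusters and logarithmically many points suffice for SSC to attain both complexity bounds of IManPL up to logarithmic factors, even from the spectral solution. The task that the algorithm performs on SSC is as hard as any local search problem. Better guarantees for this algorithm therefore need assumptions on the graph.

The instances are weighted graphs with self-loops, designed for the proof, and we make no claim about typical data. Theorems \ref{thm:outer} and \ref{thm:total} concern a fixed step size, as do the matching upper bounds. They do not cover the adaptive step sizes used in the experiments of \citet{zheng2025}. Theorem \ref{thm:total} also does not cover warm starts of the dual solver, and we do not know whether these lower the exponent $3$ for SSC.

\end{document}
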